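\documentclass[english,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage{babel}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amsthm,amssymb,booktabs}
\usepackage[numbers]{natbib}
\usepackage[algo2e,ruled,vlined,linesnumbered]{algorithm2e}
\usepackage[colorlinks=true,allcolors=black]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{observation}[theorem]{Observation}
\newtheorem{proposition}[theorem]{Proposition}
\DeclareMathOperator{\cost}{cost}
\DeclareMathOperator{\ALG}{ALG}
\DeclareMathOperator{\OPT}{OPT}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Hc}{\mathcal{H}}
\newcommand{\Fc}{\mathcal{F}}
\newcommand{\Dc}{\mathcal{D}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}

\title{Competing with the Best Scheduling Policy at All Times}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

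\begin{abstract}
A non-clairvoyant scheduler receives $\ell$ candidate policies and one adversarial instance. It cannot simulate the candidates, because it learns the length of a job only by running it. We show that it can nevertheless keep its queue, at all times, within a factor $1+\eps$ of the shortest queue of any candidate, plus $\tilde O(\eps^{-1}\log\ell)$ jobs. The candidates may be arbitrary index policies, including predicted orders, Round Robin and Gittins policies. The bound does not depend on the job lengths, and its additive term is optimal up to a factor polylogarithmic in the number $n$ of jobs.

The same algorithm handles jobs that arrive over time. With an additive term $\tilde O(\eps^{-2}\log\ell)$, it competes with predicted completion orders and with multilevel policies having few priority classes. This gives guarantees for total flow time.

For $\ell$ predicted orders and lengths at most one, we also determine the minimax regret in total completion time. It is $\Theta(\min\{n^2,n^{3/2}\sqrt{\log\ell}\})$, improving the $O(n^{5/3}\log^{1/3}\ell)$ bound of Eli\'a\v{s}, Kaplan, Mansour and Moran.
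\end{abstract}

\section{Introduction}

A learning-augmented algorithm uses predictions about its input to improve on worst-case performance \citep{LV21,PSK18}. Eli\'a\v{s}, Kaplan, Mansour and Moran \citep{EKMM24} proposed to make the predictor part of the algorithm. In their model, past data is summarized by a class $\Hc$ of $\ell$ hypotheses, and the predictor keeps learning while the current instance is served. The basic question is how much it costs not to know in advance which hypothesis is best.

For caching and metrical task systems there is a classical answer. One simulates all candidates and follows them using multiplicative weights. This loses a factor $1+\eps$ and an additive term proportional to $\eps^{-1}\log\ell$ \citep{BB00}. Including a worst-case algorithm among the candidates gives robustness as well.

In non-clairvoyant scheduling this simulation is unavailable. To find out how another policy would have performed, the scheduler must run the jobs which that policy prefers, and every waiting job pays for the experiment. Previous algorithms therefore spend time on a uniform sample of the jobs and then follow a candidate which does well on it \citep{DILMV22,EKMM24,BCLS25}. They lose either an additive term of order $n^{5/3}$ times the largest job length, or a large multiple of the error of the best prediction. They also require all jobs to be present at time zero.

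We prove a combining theorem of the classical form for non-clairvoyant scheduling. It bounds the queue length at every moment, so the best candidate may change with time, and the guarantee covers many objectives at once.

We keep the division into a predictor and an algorithm from \citep{EKMM24}. For each price of machine time, our predictor learns how long each job is worth running. Our algorithm is a multilevel feedback queue with one level per price, and it uses these predictions as its time slices. There is no separate sampling phase. The predictor explores by making its predictions slightly optimistic, and the cost of this optimism is charged only to jobs which the candidate also leaves unfinished.

\subsection{Performance bounds of our algorithms}

Figure~\ref{fig:summary} compares the resulting bounds with previous work. Its last three rows follow by integrating our bounds on the queue length over time.

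\begin{figure}[ht]
\centering\small
\begin{tabular}{lll}
\toprule
setting & previous works & this paper\\
\midrule
permutations, $p_j\le1$ & $C^*+O(n^{5/3}\log^{1/3}\ell)$ \citep{EKMM24} & $C^*+O(n^{3/2}\sqrt{\log\ell})$, tight\\
permutations & $(1+\eps)\OPT+O(\eps^{-5})\mu^*$ \citep{DILMV22} & $(1+\eps)(\OPT+\mu^*)+\tilde O(\eps^{-1}P\log\ell)$\\
index policies & $C^*+O(n^{5/3}\log^{1/3}\ell)\max_jp_j$ \citep{BCLS25} & $(1+\eps)C^*+\tilde O(\eps^{-1}P\log\ell)$\\
release times & --- & $(1+\eps)C^*+\tilde O(\eps^{-2}P\log\ell)$\\
\bottomrule
\end{tabular}
\caption{Total completion time (first three rows) and total flow time (last row). Here $p_j$ is the length of job $j$, $P=\sum_jp_j$, and $C^*=\OPT+\mu^*$ is the cost of the best hypothesis. The notation $\tilde O$ hides factors polylogarithmic in $n$ and, in the last row, in the range of the lengths. The bound of \citep{DILMV22} assumes that no small set of jobs dominates the optimum.}
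\label{fig:summary}
\end{figure}

\subsubsection*{Organization}
Section~\ref{sec:results} defines the model and states the theorems, and Section~\ref{sec:related} discusses earlier work. Section~\ref{sec:warmup} is a warm-up which gives the optimal algorithm for permutations. Section~\ref{sec:main} proves the two main theorems. The lower bounds are in Section~\ref{sec:lower}.

\section{Main Results}\label{sec:results}

There is one machine and there are $n\ge2$ jobs. Job $j$ has release time $r_j\ge0$ and length $p_j$, and the length is revealed only when the job finishes. Preemption is free. The algorithm knows $n$ and a class $\Hc$ of $\ell\ge2$ hypotheses. The instance is arbitrary, but it is fixed before the algorithm draws its random bits. All our results are agnostic: no hypothesis needs to be correct.

Let $Q(t)$ be the number of released and unfinished jobs at time $t$. Then $\int Q(t)\,dt$ is the total flow time. If all $r_j$ are zero, it is the total completion time.

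\subsection{Index Policies}

Suppose first that all jobs are released at time zero. A \emph{profile} is a vector $\tau\in[0,\infty]^n$ of budgets. It stands for the instruction to run each job $j$ until it finishes or has received $\tau_j$ units of service. On a set $J$ of jobs, the number of jobs it leaves unfinished and the work it performs are
\[
Q_J(\tau)=|\{j\in J: p_j>\tau_j\}|,\qquad W_J(\tau)=\sum_{j\in J}\min\{p_j,\tau_j\}.
\]

\paragraph{Hypotheses.}
A hypothesis is a nonempty \emph{chain} of profiles, that is, a possibly infinite set in which any two profiles are comparable coordinatewise. A permutation gives the chain of profiles which are $\infty$ on one of its prefixes and $0$ elsewhere. Round Robin gives the chain of constant profiles. More generally, an \emph{index policy} ranks each job by its identity and the service it has received, and runs the job of smallest rank. The ranks may depend on any features or predictions available in advance. Every such policy gives a chain (Observation~\ref{obs:index}).

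Let $I_t$ be the set of jobs released by time $t$. A profile $\tau$ is \emph{attainable at time $t$} if some schedule gives every $j\in I_t$ at least $\min\{p_j,\tau_j\}$ service by time $t$. Our benchmark is
\[
Q^*(t)=\min\{Q_{I_t}(\tau): \tau\in h\in\Hc,\ \tau\text{ is attainable at time }t\},
\]
with $\min\emptyset=\infty$. If $\Hc$ comes from $\ell$ index policies, then $Q^*(t)$ is at most the shortest of their $\ell$ queues at time $t$.

\subsubsection*{The Learning Task: Budgets for All Prices}
Suppose that finishing a job is worth $\theta$ units of time. A profile then has loss $Q_J(\tau)+W_J(\tau)/\theta$. For each $\theta$ in a geometric sequence, the predictor must choose budgets whose loss is close to that of the best profile in $\Hc$. Service cannot be taken back, so the budgets must increase with $\theta$. Moreover, the budgets for $\theta$ must be chosen without seeing what the larger budgets will reveal.

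We assume that some positive lower bound on the lengths is known, and we use it as the unit of time. It may be arbitrarily small, since it does not enter the following bound.

\begin{theorem}[Index policies]\label{thm:batch}
Let $\eps,\delta\in(0,1]$. There is a randomized non-clairvoyant algorithm such that, on every instance with $r_j=0$ and $p_j\ge1$ for all $j$, with probability at least $1-\delta$,
\[
Q(t)\le(1+\eps)\,Q^*(t)+R_1\quad\text{for all }t\ge0,
\qquad R_1=O\Big(\eps^{-1}\log^3n\,\log\frac{\ell n}{\delta}\Big).
\]
\end{theorem}

The algorithm never idles while a job is waiting. Its total completion time is therefore at most $(1+\eps)C^*+R_1P$. The last term is at most $\eps\OPT$ as soon as the average queue length $\OPT/P$ of the optimum exceeds $R_1/\eps$. Integrating against $df$ gives the analogous bound for every objective $\sum_jf(C_j)$ simultaneously, with additive term $R_1f(P)$. Here $C_j$ is the completion time of $j$, and $f$ is continuous and nondecreasing with $f(0)=0$.

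For another application, suppose that the lengths are independent bounded integers, distributed according to one of $\ell$ models. The Gittins policy of the correct model is optimal among all non-clairvoyant algorithms \citep{GGW11}. Theorem~\ref{thm:batch} competes with this policy on a single instance, without knowing the model.

Section~\ref{sec:lower} shows that an additive term $\Omega(\eps^{-1}\log\ell)$ is necessary. It also shows that some restriction on the candidates is necessary: the theorem is false for two arbitrary non-clairvoyant algorithms.

\subsection{Release Times}

The same algorithm works when jobs arrive online.

\begin{theorem}[Flow time]\label{thm:release}
Let $\eps,\delta\in(0,1]$. On every instance with arbitrary release times and lengths in $[1,\Delta]$, the algorithm satisfies, with probability at least $1-\delta$,
\[
Q(t)\le(1+\eps)\,Q^*(t)+R_2\quad\text{for all }t\ge0,
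\qquad R_2=O\Big(\eps^{-2}\log^3n\,\log(n\Delta)\,\log\frac{\ell n\Delta}{\delta}\Big).
\]
It does not need to know $\Delta$ or the release times in advance.
\end{theorem}

If $\Hc$ consists of permutations, then $Q^*(t)$ is at most the queue of any schedule, even a clairvoyant one, which finishes the jobs in one of these orders. Our average flow time is thus at most $1+\eps$ times that of any such schedule, plus $R_2$ times the average job length. The theorem also covers multilevel policies with $c$ priority classes, with $\log\ell+c\log(n+1)$ in place of $\log\ell$ (Observation~\ref{obs:classes}).

With release times, we do not claim a guarantee against arbitrary index policies. We also do not know whether the factors $\eps^{-2}$ and $\log\Delta$ are necessary.

\subsection{Permutations}

Our last result settles the agnostic scheduling problem of \citep{EKMM24} up to a constant factor. Let $\cost(h)$ be the total completion time when the jobs are run in the order $h$.

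\begin{theorem}[Minimax regret]\label{thm:perm}
Let $\Hc$ consist of $\ell$ permutations, and let $r_j=0$ and $p_j\in[0,1]$ for all $j$. There is a randomized non-preemptive algorithm with
\[
\E[\ALG]\le\min_{h\in\Hc}\cost(h)+\sqrt{2n^3\ln\ell}.
\]
Conversely, for all $n,\ell\ge2$ there is a class of at most $\ell$ permutations for which every randomized algorithm, even a preemptive one, has expected regret $\Omega(\min\{n^2,n^{3/2}\sqrt{\log\ell}\})$ on some instance.
\end{theorem}

\section{Related Work}\label{sec:related}

Three papers are closest to ours. Eli\'a\v{s} et al.\ \citep{EKMM24} obtain regret $O(n^{5/3}\log^{1/3}\ell)$ with high probability against $\ell$ permutations. In the realizable setting, where one hypothesis gives all lengths exactly, they prove an upper bound $\ell\sqrt{2\OPT}$, and a lower bound $\Omega(\ell n)$ for $n\ge2\ell^2$. Benomar, Cosson, Lindermayr and Schl\"oter \citep{BCLS25} extend the sampling method, at the same $n^{5/3}$ rate, to preemptive algorithms whose pairwise delays can be computed from the two jobs involved. Their result already allows Round Robin as a candidate.

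Dinitz, Im, Lavastida, Moseley and Vassilvitskii \citep{DILMV22}, building on \citep{IKMP21}, obtain cost $(1+\eps)\OPT+O(\eps^{-5})\mu^*$ with several predictions. They assume that no $\log\log n$ jobs contribute much to the optimum. Theorem~\ref{thm:batch} reduces the coefficient of $\mu^*$ to $1+\eps$ and replaces the assumption by an additive term. Their bound can still be better when polylogarithmically many jobs dominate the instance.

Round Robin is $2$-competitive for total completion time \citep{MPT94}. The setting with one prediction was studied in \citep{PSK18,WZ20,LM22}. Recent work shows that the best robustness of a deterministic $(1+\eps)$-consistent algorithm is of order $\eps^{-1/2}$ \citep{BP26,LCL26}. Those bounds allow no additive term. For flow time, the randomized multilevel feedback algorithm is $O(\log n)$-competitive \citep{KP03,BL04}. Our algorithm has a similar queue structure, but learns its time slices. Learning has also been studied for stochastic job lengths \citep{Mer22,GGO26}, and for choosing among schedulers when jobs have deadlines \citep{CDKN17}.

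We use several known ideas. The Markov chain in Section~\ref{sec:warmup} is a weighted version of a rank aggregation chain from \citep{DKNS01}. Stationary distributions, and experts which are active only on an interval, are used in regret minimization in \citep{BM07}. Importance weighting with an optimistic bias comes from adversarial bandits \citep{ACFS02}, and experts with individual learning rates appear in \citep{GSE14}. Pricing machine time is a standard route to the Gittins index \citep{GGW11}. Finally, our learning task asks for one predictor which is good for many losses, as in omniprediction \citep{GKRSW22,OKK25}, under one-sided feedback, as in apple tasting \citep{HLL00}. Its particular difficulty is that the decisions for different losses are nested and irrevocable, so errors made at one price remain at all later prices.

\section{Warm-up: Permutations}\label{sec:warmup}

In this section we prove the upper bound of Theorem~\ref{thm:perm}. The proof introduces a principle which we use again later: choose the distribution of the next action so that the weighted regrets cancel, whatever the lengths are. Throughout the paper we use $e^z\le1+z+z^2$ for $z\le1$.

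\paragraph{Learning task.}
Write $i\prec_hj$ if $i$ precedes $j$ in $h$. For a set $S$ of jobs and $j\in S$, let
\[
A_h(S,j)=\sum_{i\in S,\ i\prec_hj}(p_j-p_i).
\]
If $S$ is ordered by $h$, this is the change in total completion time caused by moving $j$ to the front of $S$. Suppose the algorithm runs $j_1,\dots,j_n$ in this order, and let $S_t=\{j_t,\dots,j_n\}$. Then $n$ such moves turn $h$ into the order of the algorithm, so
\begin{equation}\label{eq:telescope}
\ALG-\cost(h)=\sum_{t=1}^nA_h(S_t,j_t).
\end{equation}
The predictor chooses $j_t$ and observes only $p_{j_t}$.

\paragraph{Predictor.}
Given a distribution $\xi$ on $\Hc$, consider the following Markov chain on $S$. From $j$, draw $h\sim\xi$ and a uniform $i\in S$. Move to $i$ if $i\prec_hj$, and stay otherwise. Let $q$ be any stationary distribution, and put
\[
y_h(j)=|\{i\in S:i\prec_hj\}|,\qquad z_h(j)=\sum_{i\in S,\ j\prec_hi}q_i.
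\]
The flow into $j$ equals the flow out of $j$, which means that
\begin{equation}\label{eq:stationary}
\sum_h\xi_hz_h(j)=q_j\sum_h\xi_hy_h(j).
\end{equation}

\begin{algorithm2e}[ht]
\SetAlgorithmName{Predictor}{Predictor}{Predictor}
\caption{permutations}\label{pred:perm}
\DontPrintSemicolon
$\eta:=\sqrt{2\ln\ell/n^3}$ and $w_h:=1$ for all $h\in\Hc$\;
\For{$t=1,\dots,n$}{
 compute $q$ for the set $S_t$ of unfinished jobs and $\xi:=w/\sum_hw_h$\;
 output $j_t\sim q$ and observe $p_{j_t}$\;
 \lFor{$h\in\Hc$}{$\hat A_{h,t}:=p_{j_t}\big(y_h(j_t)-z_h(j_t)/q_{j_t}\big)$ and $w_h:=w_h\exp(\eta\hat A_{h,t})$}
}
\end{algorithm2e}

\begin{lemma}\label{lem:perm}
Condition on the rounds before $t$, and let $s=|S_t|$. Then $\hat A_{h,t}\le n$ and $\sum_h\xi_h\hat A_{h,t}=0$ always hold. Moreover,
\[
\E[\hat A_{h,t}]=\E[A_h(S_t,j_t)],\qquad \E\sum_h\xi_h\hat A_{h,t}^2\le(s-1)^2+\binom s2.
\]
\end{lemma}
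\begin{proof}
The first claim holds because $y_h\le n$ and $z_h\ge0$. The second is \eqref{eq:stationary}.

All $\xi_h$ are positive, so by \eqref{eq:stationary}, $q_j=0$ implies $z_h(j)=0$ for all $h$. Hence $\E[\hat A_{h,t}]=\sum_{j\in S_t}p_j(q_jy_h(j)-z_h(j))$. Collecting the coefficient of each $p_j$ in $\sum_jq_jA_h(S_t,j)$ gives the same expression.

Finally, $p_j,z_h(j)\in[0,1]$ imply $\hat A_{h,t}^2\le(s-1)^2+z_h(j_t)/q_{j_t}^2$. By \eqref{eq:stationary},
\[
\E\sum_h\xi_h\frac{z_h(j_t)}{q_{j_t}^2}=\sum_{j:q_j>0}\sum_h\xi_hy_h(j)\le\binom s2.\qedhere
\]
\end{proof}

\paragraph{Algorithm.}
In round $t$, the algorithm runs $j_t$ to completion.

\begin{proof}[Proof of the upper bound in Theorem~\ref{thm:perm}]
If $\ln\ell>n/2$, the claimed regret exceeds $n^2$ and there is nothing to prove. Otherwise $\eta n\le1$. By Lemma~\ref{lem:perm}, round $t$ multiplies the total weight by at most $1+\eta^2V_t$, where $V_t=\sum_h\xi_h\hat A_{h,t}^2$. Comparing the final weight of $h$ with the final total gives
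\[
\eta\sum_t\hat A_{h,t}\le\ln\ell+\eta^2\sum_tV_t.
\]
The lemma also gives $\E\sum_tV_t\le n^3/3+n^3/6$. Taking expectations and using \eqref{eq:telescope}, we obtain $\E[\ALG]-\cost(h)\le\eta^{-1}\ln\ell+\eta n^3/2=\sqrt{2n^3\ln\ell}$.
\end{proof}

\section{Index Policies and Release Times}\label{sec:main}

We prove Theorems~\ref{thm:batch} and~\ref{thm:release} together. Both are trivial for $\eps<1/n$, so assume $\eps\ge1/n$. Number the jobs in order of release, breaking ties by a fixed rule. The algorithm can do this online. An \emph{interval} is a set of consecutively numbered jobs. Set
\[
\sigma=\eps/8,\qquad M=4(\lfloor\log_2n\rfloor+1),\qquad B=M+1.
\]
Let $\gamma\in(0,1)$ be the solution of $\gamma\ln(e/\gamma)=\sigma/(4B)$, and let $D=\lceil\sigma^{-1}\ln(1/\gamma)\rceil$. Since $\gamma\ln(e/\gamma)\le2\sqrt\gamma$, we have
\begin{equation}\label{eq:params}
\ln(e/\gamma)=O(\log n),\qquad 1/\gamma=O(\eps^{-1}\log^2n),\qquad D=O(\eps^{-1}\log n).
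\end{equation}

\paragraph{Learning task.}
At \emph{level} $k=0,1,\dots$, a completion is worth $\theta_k=e^{\sigma k}$ units of time, and budgets are capped at $b_k=M\theta_k$. Define
\[
L_k(\tau,J)=Q_J(\tau)+W_J(\tau)/\theta_k,\qquad L_k^+(\tau,J)=L_k(\tau,J)+4\sigma Q_J(\tau).
\]
The predictor produces profiles $\pi^0\le\pi^1\le\cdots$. Its goal is that $L_k(\pi^k,J)$ exceeds $L_k^+(\tau,J)$ by little, for all intervals $J$ and all $\tau\in h\in\Hc$. Note that $L_k^+$ inflates only the number of unfinished jobs. A relative error in the work would be too large, since the work can far exceed $\theta_k$ times the queue length.

\subsection{Truncating and Rounding the Profiles}

We first show that the cap costs nothing. This is why Theorem~\ref{thm:batch} needs no upper bound on the lengths.

\begin{lemma}\label{lem:truncate}
For every profile $\tau$, set $J$ and level $k$, there is $s\in\{0,\dots,M\}$ such that the profile $\tau'$ with $\tau'_j=\min\{\tau_j,s\theta_k\}$ satisfies $L_k^+(\tau',J)\le L_k^+(\tau,J)$.
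\end{lemma}
\begin{proof}
Let $N(s)=|\{j\in J:\min\{p_j,\tau_j\}>s\theta_k\}|$. If $N(s+4)<N(s)/2$ for all $s\in\{0,4,\dots,M-4\}$, then $N(M)<n2^{-M/4}<1$, so $N(M)=0$. In either case, some $s\in\{0,4,\dots,M\}$ has $N(s+4)\ge N(s)/2$. Truncation at $s\theta_k$ increases $Q_J$ by at most $N(s)$. It decreases $W_J/\theta_k$ by at least $4N(s+4)\ge2N(s)$. The lemma follows since $1+4\sigma\le2$.
\end{proof}

Form a list $\Fc_k$ as follows. For each $h\in\Hc$ and $s\in\{0,\dots,M\}$, truncate the profiles of $h$ at $s\theta_k$, round their coordinates up to multiples of $\theta_k/n$, and list the distinct results. For fixed $h$ and $s$, the results form a chain in a grid with $n$ coordinates and at most $Mn$ steps in each. Thus $|\Fc_k|\le\ell B(Mn^2+1)$, and all coordinates are at most $b_k$.

Rounding up does not increase $Q_J$, and it increases $W_J/\theta_k$ by at most $1$. So for every $\tau\in h\in\Hc$ and every $J$,
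\begin{equation}\label{eq:net}
\min_{\tau'\in\Fc_k}L_k^+(\tau',J)\le L_k^+(\tau,J)+1.
\end{equation}

\subsection{Predictor}

The \emph{age} of a job is the service it has received. We describe job $j$ by measures on the ages $a>0$. Let $g_j$ be the unit point mass at $p_j$, and let $c_j^k$ be Lebesgue measure on $(0,p_j]$ divided by $\theta_k$. These are the gain and the cost of serving the job. Put
\[
u_j^k=g_j-c_j^k,\qquad m_j^k=g_j+c_j^k.
\]
Then $m_j^k((0,b_k])\le B$. With budget $z$, job $j$ contributes $1-u_j^k((0,z])$ to $L_k$. Therefore
\begin{equation}\label{eq:split}
L_k(\pi^k,J)-L_k(\tau,J)=\sum_{j\in J}u_j^k\big((\pi_j^k,\tau_j]\big)-\sum_{j\in J}u_j^k\big((\tau_j,\pi_j^k]\big),
\end{equation}
where $(a,a']$ is empty if $a'\le a$. The first sum comes from budgets which are too short, and the second from budgets which are too long.

Each level $k$ has its own collection of weighted \emph{tests}, of two kinds.
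\begin{itemize}
\item There is a \emph{short test} $(\tau,J)$ for each $\tau\in\Fc_k$ and interval $J$. Its rate is $\eta=\gamma/(4B)$.
\item There is a \emph{long test} $(d,\tau,J)$ for each $d\in\{0,\dots,D\}$, $\tau\in\Fc_{k+d}$ and interval $J$. Its rate is $\eta_d=\omega_d/(16B)$, where $\omega_d=\frac13\min\{1,\sigma(d+1)\}$.
\end{itemize}
A long test checks whether the service added at level $k$ will look wasteful at level $k+d$. Time is cheaper at that level, and the resulting slack permits a larger rate. This keeps the errors of earlier levels from accumulating. Each level has at most $T=(D+2)n^2\ell B(Mn^2+1)$ tests.

The predictor computes a function $x_j^k(a)$, which is the probability, given the earlier jobs, that $\pi_j^k\ge a$. It keeps this function above the floor
\[
f_k(a)=\begin{cases}1&\text{if }0<a\le\gamma b_k,\\ \gamma&\text{if }\gamma b_k<a\le b_k,\\0&\text{if }a>b_k.\end{cases}
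\]
Its only randomness consists of independent uniform variables $U_1,\dots,U_n\in(0,1]$. \emph{The same $U_j$ is used at all levels}, so exploration which was paid for once is reused at later levels. We set $x_j^{-1}=0$ and $\pi_j^{-1}=0$.

\begin{algorithm2e}[ht]
\SetAlgorithmName{Predictor}{Predictor}{Predictor}
\caption{budgets at level $k$}\label{pred:main}
\DontPrintSemicolon
$w_e:=1$ for every test $e$ of level $k$\;
\For{$j=1,\dots,n$}{
 $\alpha(a):=$ sum of $\eta_dw_e$ over the long tests $e=(d,\tau,J)$ with $j\in J$ and $\tau_j<a$\;
 $\beta(a):=$ sum of $\eta w_e$ over the short tests $e=(\tau,J)$ with $j\in J$ and $\tau_j\ge a$\;
 $\bar x_j^k:=\max\{x_j^{k-1},f_k\}$ and $x_j^k:=\bar x_j^k+(1-\bar x_j^k)\,\beta/(\alpha+\beta)$\;
 output $\pi_j^k:=\max\{a:x_j^k(a)\ge U_j\}$ and observe job $j$ up to age $\pi_j^k$\;
 \lFor{each test $e$ whose interval contains $j$}{$w_e:=w_e\exp(X_{e,j})$}
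}
\end{algorithm2e}

Omitting the indices $j,k$ on $x,\bar x,u,m$, the scores in the last line are
\begin{align}
X_{e,j}&=\eta\int_{(0,\tau_j]}\one[U_j\le x]\,\frac{1-x}{x}\Big(du+\frac\gamma x\,dm\Big)&&\text{for }e=(\tau,J),\label{eq:short}\\
X_{e,j}&=-\eta_d\int_{(\tau_j,b_k]}\one[\bar x<U_j\le x]\Big(du+\Big(\frac{2\gamma}x+\omega_d\Big)dm\Big)&&\text{for }e=(d,\tau,J).\label{eq:long}
\end{align}
The terms $\gamma/x$ are a bonus for ages which are rarely served.

\begin{lemma}\label{lem:defined}
The predictor is well defined and has the following properties.
\begin{enumerate}
\item[(a)] $a\le\pi_j^k$ if and only if $U_j\le x_j^k(a)$. Also, $\pi_j^{k-1}\le\pi_j^k$ and $\gamma b_k\le\pi_j^k\le b_k$.
\item[(b)] For a fixed instance, $x_j^k$ and $\bar x_j^k$ depend only on $U_1,\dots,U_{j-1}$.
\item[(c)] $\pi_j^k$ can be computed once $j$ is released and every $i<j$ has received $\min\{p_i,\pi_i^k\}$ service.
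\end{enumerate}
\end{lemma}
\begin{proof}
Take any $\tau\in\Fc_k$. For each $a$, one of the tests $(\tau,\{j\})$ and $(0,\tau,\{j\})$ contributes to $\alpha(a)+\beta(a)$, so this sum is positive. Both $\alpha$ and $\beta$ are left-continuous step functions, with $\alpha$ nondecreasing and $\beta$ nonincreasing. Also, $\beta$ vanishes beyond $b_k$.

We have $1-x=(1-\bar x)\alpha/(\alpha+\beta)$. By induction on $k$, the function $x_j^k$ is therefore a nonincreasing left-continuous step function which vanishes beyond $b_k$. It is at least $f_k$ and at least $x_j^{k-1}$. This proves (a).

The function $x_j^k$ is determined by the scores of the jobs $i<j$ at levels $k'\le k$, which gives (b) by induction. By (a), these scores involve the measures of job $i$ only on $(0,\pi_i^{k'}]\subseteq(0,\pi_i^k]$. This proves (c).
\end{proof}

In particular, the profiles $\pi^k$ do not depend on the times at which the algorithm asks for them.

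\begin{lemma}\label{lem:potential}
At each level, the expected final total weight of the tests is at most $T$.
\end{lemma}
\begin{proof}
We show that job $j$ does not increase the total weight in expectation. Condition on $U_1,\dots,U_{j-1}$, which fixes the weights, $x$ and $\bar x$. On $(0,b_k]$ we have $x\ge\gamma$. Define there the signed measure $d\nu=du+(2\gamma/x)\,dm$.

For a short test, $|du+(\gamma/x)dm|\le2\,dm$, so $|X_{e,j}|\le2\eta B/\gamma=1/2$. By Cauchy--Schwarz,
\[
\E X_{e,j}^2\le4\eta^2B\int_{(0,\tau_j]}\frac{(1-x)^2}{x}\,dm\le\eta\int_{(0,\tau_j]}(1-x)\frac\gamma x\,dm.
\]
Adding this to $\E X_{e,j}=\eta\int_{(0,\tau_j]}(1-x)(du+(\gamma/x)dm)$ gives
\[
\E\exp(X_{e,j})\le1+\eta\int_{(0,\tau_j]}(1-x)\,d\nu.
\]

For a long test, $|d\nu+\omega_d\,dm|\le4\,dm$, so $|X_{e,j}|\le4\eta_dB\le1$. Moreover,
\[
\E X_{e,j}^2\le16\eta_d^2B\int_{(\tau_j,b_k]}(x-\bar x)\,dm=\eta_d\omega_d\int_{(\tau_j,b_k]}(x-\bar x)\,dm.
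\]
This cancels the term with $\omega_d$ in $\E X_{e,j}$, and we get
\[
\E\exp(X_{e,j})\le1-\eta_d\int_{(\tau_j,b_k]}(x-\bar x)\,d\nu.
\]

Multiply these bounds by $w_e$ and sum over the tests whose interval contains $j$. The expected increase of the total weight is at most
\[
\int_{(0,b_k]}\big((1-x)\beta-(x-\bar x)\alpha\big)\,d\nu.
\]
The integrand is zero, because both products equal $(1-\bar x)\alpha\beta/(\alpha+\beta)$.
\end{proof}

The next lemma is the guarantee of the predictor.

\begin{lemma}\label{lem:predictor}
Fix a level $k$. With probability at least $1-\delta$, all intervals $J$ and all $\tau\in h\in\Hc$ satisfy
\[
L_k(\pi^k,J)\le L_k^+(\tau,J)+R,\qquad R=O\Big(\eps^{-1}\log^3n\,\log\frac{\ell n}\delta\Big).
\]
\end{lemma}
\begin{proof}
By \eqref{eq:net}, it suffices to treat $\tau\in\Fc_k$. Let $\Lambda=\ln((D+3)T/\delta)=O(\log(\ell n/\delta))$. We use $D+3$ events or fewer, each of which fails with probability at most $Te^{-\Lambda}=\delta/(D+3)$.

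First, apply Lemma~\ref{lem:potential} and Markov's inequality to each level $k-d$ with $0\le d\le\min\{D,k\}$. We may then assume that every test $e$ of these levels satisfies
\begin{equation}\label{eq:score}
\sum_{j\in J}X_{e,j}\le\Lambda,
\end{equation}
where $J$ is its interval. We now bound the two parts of \eqref{eq:split}.

\emph{Budgets which are too short.}
For a short test $e=(\tau,J)$ of level $k$, let
\[
Y_j=\eta\,u_j^k\big((\pi_j^k,\tau_j]\big)=\eta\int_{(0,\tau_j]}\one[U_j>x]\,du.
\]
Condition on $U_1,\dots,U_{j-1}$. Then $\E[Y_j-X_{e,j}]=-v$, where $v=\eta\int_{(0,\tau_j]}(1-x)(\gamma/x)\,dm$. Further, $|Y_j-X_{e,j}|\le\eta\int_{(0,\tau_j]}\varphi\,dm$ for
\[
\varphi=\one[U_j>x]+2\cdot\one[U_j\le x]\,\frac{1-x}x.
\]
We have $\varphi\le2/\gamma$ and $\E\varphi^2\le4(1-x)/x$. Hence $|Y_j-X_{e,j}|\le1/2$, and Cauchy--Schwarz gives $\E(Y_j-X_{e,j})^2\le v$. It follows that $\E\exp(Y_j-X_{e,j})\le1$.

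Iterating over $j$ gives $\E\exp(\sum_{j\in J}(Y_j-X_{e,j}))\le1$. So, except with probability $Te^{-\Lambda}$, this sum is at most $\Lambda$ for all short tests of level $k$. Together with \eqref{eq:score},
\begin{equation}\label{eq:missed}
\sum_{j\in J}u_j^k\big((\pi_j^k,\tau_j]\big)\le2\Lambda/\eta=8B\Lambda/\gamma.
\end{equation}

\emph{Budgets which are too long.}
Only the jobs in $Z=\{j\in J:p_j>\tau_j\}$ have any mass beyond age $\tau_j$. This set is not random, and $|Z|=Q_J(\tau)$. Let $o_j=\min\{1,\gamma/U_j\}\in[\gamma,1]$. These variables are independent with mean $\gamma\ln(e/\gamma)=\sigma/(4B)$, and $\E\exp(o_j)\le1+2\E o_j\le\exp(2\E o_j)$. Except with probability $Te^{-\Lambda}$, all pairs $(\tau,J)$ therefore satisfy
\begin{equation}\label{eq:optimism}
\sum_{j\in Z}o_j\le\frac{\sigma}{2B}|Z|+\Lambda.
\end{equation}

For $0\le d\le\min\{D,k\}$, let
\[
G_{d,j}=\{a>\tau_j:\ \bar x_j^{k-d}(a)<U_j\le x_j^{k-d}(a)\}.
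\]
For fixed $j$ these are disjoint subsets of $(\tau_j,\pi_j^k]$, since $x_j^{i-1}\le\bar x_j^i\le x_j^i$ for all $i$.

We claim that every other age $a\in(\tau_j,\pi_j^k]$ is at most $o_jb_k$. Let $i\le k$ be the first level with $a\le\pi_j^i$. If $i<k-D$, then $a\le b_i\le\gamma b_k$. Otherwise $x_j^{i-1}(a)<U_j\le\bar x_j^i(a)$, so $U_j\le f_i(a)$. In that case either $a\le\gamma b_i$, or $U_j\le\gamma$ and $o_j=1$. This proves the claim. These other ages thus contribute at most $Mo_j$ to $-u_j^k((\tau_j,\pi_j^k])$.

Now fix $d$, and write $i=k-d$ and $\omega=\omega_d$. Since $\tau\in\Fc_{i+d}$, level $i$ has the long test $(d,\tau,J)$. On $G_{d,j}$ we have $x_j^i\ge\max\{U_j,\gamma\}$, so $\gamma/x_j^i\le o_j$. Inequality \eqref{eq:score} for this test gives
\[
\sum_{j\in Z}\Big((1-\omega)\,c_j^i(G_{d,j})-(1+\omega)\,g_j(G_{d,j})-2o_j\,m_j^i(G_{d,j})\Big)\le\frac{16B\Lambda}{\omega}.
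\]
Multiply this by $e^{-\sigma d}/(1-\omega)$. We have $e^{-\sigma d}c_j^i=c_j^k$ and $e^{-\sigma d}m_j^i\le m_j^k$. Also $1/(1-\omega)\le3/2$, and
\[
e^{-\sigma d}\,\frac{1+\omega}{1-\omega}\le e^{-\sigma d}(1+3\omega)\le e^{\sigma}\le1+2\sigma.
\]
We obtain
\[
-\sum_{j\in Z}u_j^k(G_{d,j})\le\sum_{j\in Z}\Big(2\sigma\,g_j(G_{d,j})+3o_j\,m_j^k(G_{d,j})\Big)+\frac{24B\Lambda}{\omega_d}.
\]
Sum over $d$. By disjointness, $\sum_dg_j(G_{d,j})\le1$ and $\sum_dm_j^k(G_{d,j})\le B$. Adding the other ages and using \eqref{eq:optimism}, we get
\begin{align}
-\sum_{j\in J}u_j^k\big((\tau_j,\pi_j^k]\big)&\le2\sigma|Z|+4B\sum_{j\in Z}o_j+24B\Lambda\sum_{d=0}^D\frac1{\omega_d}\notag\\
&\le4\sigma Q_J(\tau)+4B\Lambda+24B\Lambda\sum_{d=0}^D\frac1{\omega_d}.\label{eq:wasted}
\end{align}

Finally, $\sum_{d=0}^D1/\omega_d\le3(D+1)+3\sigma^{-1}(1+\ln(D+1))=O(\eps^{-1}\log n)$. The lemma follows by substituting \eqref{eq:missed} and \eqref{eq:wasted} into \eqref{eq:split} and using \eqref{eq:params}.
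\end{proof}

\subsection{Algorithm}

Let $a_j(t)$ be the age of job $j$ at time $t$. A pair $(k,j)$ is \emph{open} if $j$ is released and $a_j(t)<\min\{p_j,\pi_j^k\}$.

\begin{algorithm2e}[ht]
\SetAlgorithmName{Algorithm}{Algorithm}{Algorithm}
\caption{multilevel queue with predicted budgets}\label{alg:main}
\DontPrintSemicolon
\For{each time at which some released job is unfinished}{
 find the lexicographically smallest open pair $(k,j)$\;
 run job $j$ \tcp*{the machine works at level $k$}
}
\end{algorithm2e}

To find this pair, scan the pairs of released jobs in lexicographic order and stop at the first open one. By Lemma~\ref{lem:defined}(c), each budget can be computed when the scan reaches it. Hence the algorithm is non-clairvoyant. The scan stops by level $K=\lceil\sigma^{-1}\ln(\max_jp_j/\gamma)\rceil$, because $\pi_j^K\ge\gamma b_K\ge p_j$.

For the analysis, fix a time $t$. For $0\le k\le K$, let $s_k$ be the latest time $s\in[0,t]$ at which no pair $(k,j)$ with $r_j<s$ is open. It exists because $s=0$ qualifies and the condition is preserved under increasing limits. Let $S_k=\{j:s_k\le r_j\le t\}$ and $S_{-1}=\emptyset$.

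If $(k,j)$ is open, then so is $(k+1,j)$. Thus $S_0\subseteq S_1\subseteq\cdots$, and each $J_k=S_k\setminus S_{k-1}$ is an interval. Call level $k$ \emph{active} at time $t$ if $J_k\ne\emptyset$. All released jobs outside $S_K$ are finished.

\begin{lemma}\label{lem:algorithm}
Let $\tau$ be attainable at time $t$, and let $\rho\ge1$ and $R\ge0$. Suppose that
\begin{equation}\label{eq:assumption}
L_i(\pi^i,J)\le\rho\,Q_J(\tau)+W_J(\tau)/\theta_i+R
\end{equation}
for all intervals $J$ and all $i\ge0$ such that level $i$ or level $i+1$ is active. If $A$ levels are active, then
\[
Q(t)\le e^\sigma\big(\rho\,Q_{I_t}(\tau)+A(2R+B)\big).
\]
\end{lemma}
\begin{proof}
Regard the vector $a=(a_j(t))_j$ as a profile. Throughout $(s_k,t]$ some pair of level $k$ is open, while no job released before $s_k$ has an open pair at a level at most $k$. During this period the machine therefore works on jobs of $S_k$, at levels at most $k$. These jobs were not available before $s_k$. Hence $a_j\le\pi_j^k$ for $j\in S_k$, and, since $\tau$ is attainable,
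\begin{equation}\label{eq:busy}
W_{S_k}(a)=t-s_k\ge W_{S_k}(\tau).
\end{equation}

Consider an active level $k$. Every $j\in J_k$ lies outside $S_{k-1}$, so $a_j\ge\min\{p_j,\pi_j^{k-1}\}$. Let $j^*$ be the first job of $J_k$ for which $(k,j^*)$ is open at time $t$. Let $J'$ and $J''$ be the parts of $J_k$ before and after $j^*$. If there is no such job, let $J'=J_k$ and $J''=\emptyset$.

On $J'$ we have $a_j=\min\{p_j,\pi_j^k\}$. The pair $(k,j^*)$ has been open since the release of $j^*$, so no job of $J''$ has been served at level $k$. Thus $a_j=\min\{p_j,\pi_j^{k-1}\}$ on $J''$.

Apply \eqref{eq:assumption} to $J'$ with $i=k$. Apply it to $J''$ with $i=k-1$, and multiply this second inequality by $e^{-\sigma}$. For $k=0$ we use $\theta_{-1}=e^{-\sigma}$, and \eqref{eq:assumption} holds automatically: since $p_j\ge1$, we have $L_{-1}(0,J)=|J|\le Q_J(\tau)+W_J(\tau)$. Job $j^*$ contributes at most $B$ to $L_k(a,J_k)$. Adding the three parts gives
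\[
e^{-\sigma}Q_{J_k}(a)+\frac{W_{J_k}(a)-W_{J_k}(\tau)}{\theta_k}\le\rho\,Q_{J_k}(\tau)+2R+B.
\]

Sum this over the active levels. The first terms add up to $e^{-\sigma}Q(t)$. Let $E_k=W_{S_k}(a)-W_{S_k}(\tau)$, which is nonnegative by \eqref{eq:busy}. The second terms add up to
\[
\sum_{k=0}^K\frac{E_k-E_{k-1}}{\theta_k}=\sum_{k=0}^{K-1}\Big(\frac1{\theta_k}-\frac1{\theta_{k+1}}\Big)E_k+\frac{E_K}{\theta_K}\ge0.\qedhere
\]
\end{proof}

Lemma~\ref{lem:predictor} provides \eqref{eq:assumption} with $\rho=1+4\sigma$, and $e^\sigma(1+4\sigma)\le1+\eps$. It remains to count levels.

\begin{proof}[Proof of Theorem~\ref{thm:release}]
There are $K+1=O(\eps^{-1}\log(n\Delta))$ levels. Apply Lemma~\ref{lem:predictor} to each of them with failure probability $\delta/(K+1)$. The resulting event does not depend on $t$. On this event, for each $t$ with $Q^*(t)<\infty$, apply Lemma~\ref{lem:algorithm} to a profile which attains $Q^*(t)$, using $A\le K+1$.
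\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:batch}]
Call level $k$ \emph{relevant} if $k=0$ or some length lies in $(\gamma b_{k-1},nb_k]$. This depends only on the instance. Each job makes $O(\sigma^{-1}\log(n/\gamma))$ levels relevant, so their number is polynomial in $n$. By a union bound, with probability at least $1-\delta$, the conclusion of Lemma~\ref{lem:predictor} holds at all relevant levels and their predecessors, with $R$ of the same order.

Fix $t$ with $Q(t)>0$. As all release times are zero, each $S_k$ is empty or contains every job. So exactly one level $k$ is active. If it is relevant, apply Lemma~\ref{lem:algorithm} with $A=1$.

Suppose that it is not relevant. We have $t=\sum_ja_j(t)\le nb_k$, and every job of length at most $\gamma b_{k-1}$ is finished. Hence every unfinished job is longer than $nb_k\ge t$. No schedule can finish such a job by time $t$, so $Q(t)\le Q^*(t)$.
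\end{proof}

\subsection{Achieving Robustness}

To obtain a worst-case guarantee, it is enough to add one hypothesis.

\begin{proposition}
Suppose that $\Hc$ contains the chain of constant profiles, and let $C^*=\int Q^*(t)\,dt$. Each of the following holds with probability at least $1-\delta$. Without release times,
\[
\ALG\le(1+\eps)\min\{C^*,2\OPT\}+R_1P.
\]
With release times, $Q(t)\le O(\log n)\,Q'(t)+R_2$ for all $t$ and for the queue length $Q'$ of every schedule.
\end{proposition}
\begin{proof}
The first claim follows from Theorem~\ref{thm:batch}, since Round Robin has total completion time at most $2\OPT$ \citep{MPT94}.

For the second, work on the event from the proof of Theorem~\ref{thm:release}. Let $\tau$ be the vector of ages in the other schedule at time $t$. Given $k$ and $J$, take $s$ and $\tau'$ from Lemma~\ref{lem:truncate}, and let $z$ be the constant profile $s\theta_k$. Passing from $\tau'$ to $z$ does not increase $Q_J$. It adds work only for jobs with $p_j>\tau_j$, and at most $M\theta_k$ for each. Hence $L_k^+(z,J)\le L_k^+(\tau,J)+MQ_J(\tau)$. Since $z$ belongs to a hypothesis, \eqref{eq:assumption} holds for $\tau$ with $\rho=1+4\sigma+M$. Now apply Lemma~\ref{lem:algorithm}.
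\end{proof}

\subsection{A note on the policies covered}

Formally, an index policy divides service into quanta of a fixed size and assigns a rank to each quantum of each job. It repeatedly serves the unfinished job whose next quantum has the smallest rank. Ties are broken by a fixed order of the jobs, which we regard as part of the rank. The following argument is standard in the analysis of such policies; see, e.g., \citep{SHS18}.

\begin{observation}\label{obs:index}
For every index policy there is a chain $h$ such that, without release times, $h\in\Hc$ implies that $Q^*(t)$ is at most the queue length of the policy at every time $t$.
\end{observation}
\begin{proof}
Define the key of a quantum as the largest rank among it and the earlier quanta of its job. Suppose a quantum of job $i$ has a smaller key than a quantum of job $j$, and both are served. Until the former is served, job $i$ beats the quantum of $j$ which attains the larger key. So the former is served first.

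The policy thus follows a fixed linear order of the quanta, by key and then by position within the job, skipping those of finished jobs. The initial segments of this order define a chain of profiles. At any time, the segment ending with the last completed quantum gives an attainable profile with the same finished jobs as the policy.
\end{proof}

A \emph{multilevel policy with $c$ classes} assigns to job $j$, on its release, thresholds $0=z_j^0\le z_j^1\le\dots\le z_j^c=\infty$. They may depend on the features of the job, but not on observed lengths. The policy runs Algorithm~\ref{alg:main} with these thresholds as budgets. This includes fixed priority classes and multilevel feedback queues in which each class is served in order of release.

\begin{observation}\label{obs:classes}
Theorem~\ref{thm:release} holds against the shortest queue among $\ell$ multilevel policies with $c$ classes, with $\ell(n+1)^c$ in place of $\ell$.
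\end{observation}
\begin{proof}
Fix a policy and a time $t$. For $1\le i\le c$, let $j_i$ be the first job with an open pair in class $i$, or $|I_t|+1$ if there is none. Set $\tau_j=z_j^i$ for the largest $i$ with $j<j_i$, and $\tau_j=0$ if there is no such $i$. This profile is attainable. Job $j_i$, if released, is unfinished, and no later job has been served in class $i$ or above. Hence $\tau$ finishes every job which the policy has finished.

The profile is determined by $(j_1,\dots,j_c)$. Take one single-profile hypothesis for each policy and each of the $(n+1)^c$ tuples. The lists $\Fc_k$ are then indexed by pairs $(h,s)$ known in advance, and the predictor reads coordinate $j$ only after job $j$ is released.
\end{proof}

\section{Lower Bounds}\label{sec:lower}

\subsection{Permutations}

\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:perm}]
Draw the lengths independently and uniformly from $\{1/2,1\}$. Every fixed order has expected cost $\frac34\sum_{k=1}^nk$. We first show that no algorithm does better.

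Let $C_{(k)}$ be the time of the $k$th completion. Let $O$ be the set of jobs which have reached age $1/2$ by then, and let $F$ be the number of jobs of length $1/2$ in $O$. Job $j$ belongs to $O$ exactly when fewer than $k$ jobs finish strictly before it reaches age $1/2$. This event is independent of $p_j$, so $\E F=\E|O|/2$. At least $k-F$ jobs of length $1$ are finished at time $C_{(k)}$, so $C_{(k)}\ge|O|/2+(k-F)/2$. Since $|O|\ge k$, we get $\E C_{(k)}\ge3k/4$.

Now let $m=\lfloor n/2\rfloor$ and $d=\min\{\lfloor\log_2\ell\rfloor,m\}$. Choose $d$ disjoint blocks in $\{1,\dots,m\}$, each of size $b=\lfloor m/d\rfloor\ge m/(2d)$. For each subset of the blocks, include in $\Hc$ the order obtained from $1,\dots,n$ by exchanging $j$ and $j+m$ for all $j$ in those blocks.

Exchanging one block reduces the cost by $m\sum_j(p_j-p_{j+m})$, which is $m/4$ times a sum of $2b$ independent random signs. By Khintchine's inequality, this sum has expected absolute value at least $\sqrt b$. By symmetry, its positive part has expectation at least $\sqrt b/2$. The best hypothesis exchanges exactly the profitable blocks. The expected regret is therefore at least $dm\sqrt b/8\ge m^{3/2}\sqrt d/12$, and some instance attains this bound.
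\end{proof}

This also bounds the additive term of Theorem~\ref{thm:batch}. Suppose a non-idling algorithm guarantees $\E Q(t)\le(1+\eps)Q^*(t)+R$ for all $t$, as ours does with $\delta=1/n$. On the instances above, its regret is at most $\eps n^2+Rn$. So $R\ge c_0\sqrt{n\log\ell}-\eps n$ whenever $n\ge\log\ell$, for an absolute constant $c_0>0$. For small $\eps$, taking $n=\lfloor c_0^2\log\ell/(4\eps^2)\rfloor$ gives $R=\Omega(\eps^{-1}\log\ell)$.

\subsection{Arbitrary Algorithms}

An arbitrary algorithm can use the lengths of some jobs to decide how to treat others. This makes a combining theorem impossible.

\begin{theorem}
For infinitely many $n$ there are two deterministic non-clairvoyant algorithms, with queue lengths $Q_1$ and $Q_2$, such that the following holds. For every randomized non-clairvoyant algorithm there are a time $t$ and an instance with $r_j=0$ and $p_j\in[1,41]$ on which
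\[
Q(t)\ge\min\{Q_1(t),Q_2(t)\}+n/200
\]
with probability at least $1/5$.
\end{theorem}
\begin{proof}
Let $m$ be large, $N=1600m$, $n=N+2m$ and $t=79m$. There are $N$ ordinary jobs. Each independently has length $1$ with probability $1/40$, and length $40$ otherwise. Let $y\in\{0,1\}^N$ mark those of length $1$. The remaining jobs form two groups $X_1,X_2$ of size $m$. Each of them has length $40$ plus an $N$-bit binary fraction, which we call its string.

Algorithm $i$ finishes $X_i$, takes the bitwise XOR of its strings, and runs the ordinary jobs marked by the result before all other jobs. In distribution $\Dc_0$, all strings are uniform and independent. In $\Dc_i$, the strings of $X_i$ are conditioned to have XOR equal to $y$. Under $\Dc_i$, with probability at least $0.95$ there are at least $20m$ jobs of length $1$, and then algorithm $i$ finishes at least $20m$ jobs by time $t$.

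Consider any algorithm under $\Dc_0$. Say that it \emph{reads} $X_i$ if all jobs of $X_i$ reach age $40$ by time $t$. It cannot read both groups, so some $X_i$ is read with probability at most $1/2$. At most $t$ ordinary jobs reach age $1$, and whether a job does so is independent of its length. The expected number of finished jobs of length $1$ is thus at most $t/40<2m$. With probability at least $3/4$, this number is at most $8m$. Fewer than $2m$ other jobs can finish. So with probability at least $1/4$, the group $X_i$ is not read and at most $10m$ jobs finish.

Partition this event according to the first job $j\in X_i$ whose age at time $t$ is below $40$. The part belonging to $j$ does not depend on $p_j$, and the other lengths have the same joint distribution under $\Dc_0$ and $\Dc_i$. The event therefore has probability at least $1/4$ under $\Dc_i$ as well. Under $\Dc_i$ we thus have $Q(t)\ge Q_i(t)+10m$ with probability at least $1/5$. Since $10m\ge n/200$, averaging gives the required instance.
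\end{proof}

\end{document}
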